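# The approximation capabilities of two-layered perceptrons in combinatorial optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how well a two-layered perceptron with hard limiting nodes can approximate optimal solutions of combinatorial optimization problems. The perceptron reads the nonnegative real weights of an instance with $n$ variables and has a fixed number of output nodes per variable. It must reach a given fraction of the optimum on every instance. Its own weights are unrestricted.

We derive a necessary condition, which says that a perceptron with subexponentially many hidden nodes cannot always break certain symmetries of its input. Together with a simple sufficient condition, this gives a sharp threshold for two large families of problems, which include maximum cut, maximum $q$-cut and maximum satisfiability with exactly $r\ge2$ literals per clause. Polynomially many hidden nodes achieve the ratio of a random assignment that ignores the instance. For every larger constant ratio below one, the minimal number of hidden nodes is $2^{\Theta(n)}$.

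**Keywords:** Multi-Layered Perceptrons, Combinatorial Optimization, Approximation Ratio, Size of the Hidden Layer

## 1 Introduction

In [22, 23], Zwietering, Aarts and Wessels studied perceptrons that solve combinatorial optimization problems exactly. They showed that three layers suffice under certain linearity assumptions, and they found an obstruction for two layers. They also explained that exact solutions were not their goal. They wanted networks that solve such problems approximately, and they expected two layers to perform poorly whenever no exact two-layered network exists. The present paper treats the approximate problem directly.

Why does the exact theory not settle it? A network that needs only a good solution may choose among very many of them. No subset of the input space is prescribed, so no given subset has to be classified. Indeed, for the constraint problems considered below, every ratio smaller than one is achieved by some two-layered perceptron. What has to be determined is the ratio that a network of reasonable size can achieve.

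For the maximum cut problem the answer is as follows. The network reads the nonnegative real edge weights of a graph on $n$ vertices, and its $i$th output is the side of vertex $i$. With hard limiting nodes and arbitrary network weights:

- fewer than $2n$ hidden nodes suffice to guarantee half of the optimum;
- for every fixed $\alpha\in(\frac12,1)$, the minimal number of hidden nodes that guarantees a fraction $\alpha$ of the optimum is $2^{\Theta(n)}$.

In the worst case, a subexponential network is therefore asymptotically no better than tossing a coin for each vertex. By comparison, the ratio $0.878$ is attainable in polynomial time [6]. The lower bound already holds on a class of almost bipartite graphs that a three-layered perceptron with $O(n^3)$ nodes cuts almost perfectly. We obtain the same kind of threshold for every problem defined by one symmetric payoff function, and for clauses or modular equations in exactly $r\ge2$ variables.

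Later work on threshold networks has refined the exact theory [1, 12]. Hertrich and Skutella [8] and Hertrich and Sering [7] constructed deep networks for optimization problems. Exponential lower bounds for one hidden layer are known for approximating a prescribed function in mean square [5, 16, 21], and for computing prescribed Boolean functions with small first-layer weights (see [3]). These bounds do not cover a network with thresholded outputs and arbitrary weights that may select its own solution. We know of no earlier bound of this kind on the approximation ratio of perceptrons.

The barrier $\frac12$ for maximum cut is known in other models, such as linear programs of polynomial size [2] and single-pass streaming algorithms with sublinear memory [11]. Linear programs of subexponential size do pass it [10].

Our proof uses three earlier ideas. The first underlies the necessary condition of [23]: a hidden node causes the same jump everywhere along its hyperplane. The second is that topology can force a choice of solutions to be discontinuous; see Smale [17], Sontag [18] and Dym et al. [4]. The third is Vondrák's method of blowing up a symmetric instance at random [20], which he used for oracle lower bounds. Our networks see the whole instance and can make jumps. The new step is to force many uncorrelated jumps near one instance, and to show that the hidden layer cannot supply them.

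Section 2 gives the definitions and two known lemmas. Section 3.1 presents the necessary condition, Section 3.2 the sufficient condition, and Section 3.3 their consequences for specific problems. Concluding remarks follow in Section 4. All proofs are collected in the Appendix.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. A *problem* consists of a finite set $D$ of values and a finite list of payoff functions $P:D^r\to[0,1]$. Each has its own arity $r\ge1$ and has maximum $1$. A *constraint* on a finite set of variables is a pair $(P,(i_1,\dots,i_r))$ with distinct variables $i_1,\dots,i_r$. An *instance* $w$ gives each constraint a nonnegative real weight, and $|w|$ denotes the total weight. The value of an assignment $y$ is
$$\operatorname{val}(w,y)=\sum w(P,(i_1,\dots,i_r))\,P(y_{i_1},\dots,y_{i_r}),$$
and $\operatorname{opt}(w)$ is the largest value. The instances on $[n]$ form the nonnegative orthant of $\mathbb R^N$, where $N$ is polynomial in $n$. Maximum cut has $D=\{0,1\}$ and one payoff function, which is $1$ if its two arguments differ and $0$ otherwise.

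Suppose that all variables are drawn independently from one distribution on $D$. The *blind ratio* $\rho$ is the largest number such that, for some distribution, every payoff function has expectation at least $\rho$. Note that $\rho>0$.

We fix an integer $d\ge1$ and a map from $\{0,1\}^d$ onto $D$, by which $d$ output bits are read as a value. This covers both binary and one-out-of-$|D|$ encodings. Let $\theta(t)=1$ for $t\ge0$ and $\theta(t)=0$ for $t<0$, applied coordinatewise to vectors. A two-layered perceptron (2-LP) with $L$ hidden nodes computes
$$y(w)=\theta(f(w)),\qquad f(w)=u_0+\sum_{h=1}^L u_h\,\theta(\ell_h(w)),\tag{1}$$
where the $\ell_h$ are affine functions and $u_h\in(\mathbb R^d)^n$. Constant hidden nodes can be absorbed in $u_0$, so we assume that each $H_h=\{\ell_h=0\}$ is a hyperplane. We call these the *hidden hyperplanes*. A 3-LP has one more layer of hard limiting nodes.

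A network *achieves ratio* $\alpha$ if $\operatorname{val}(w,y(w))\ge\alpha\operatorname{opt}(w)$ for all instances $w$. Let $L_n(\alpha)$ be the least number of hidden nodes of such a 2-LP.

Equivalent constraints, such as the two orders of an edge, may be merged by adding their weights. This does not affect our results. The addition can be absorbed in the $\ell_h$, and the networks that we construct use only the sums.

For a finite group $\Gamma$, let $E_m\Gamma$ be the join of $m+1$ copies of $\Gamma$. Its points are the formal sums $x=x_0\gamma_0\oplus\dots\oplus x_m\gamma_m$, with $\gamma_l\in\Gamma$, $x_l\ge0$ and $\sum x_l=1$. The element $\gamma_l$ is disregarded if $x_l=0$. This is a finite, $(m-1)$-connected simplicial complex of dimension $m$, on which $\Gamma$ acts by left multiplication of all $\gamma_l$. A group is *elementary abelian* if it is a power of $\mathbb Z_p$ for a prime $p$. We use the following two known results.

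**Lemma 1** (Özaydin [14], Volovikov [19]; see also [13]). *Let an elementary abelian group $\Gamma$ act linearly on a real vector space $W$ of dimension at most $m$. Suppose that $0$ is the only vector fixed by all of $\Gamma$. Then every continuous $\Gamma$-equivariant map $E_m\Gamma\to W$ has a zero.*

**Lemma 2** (Hoeffding [9]). *Let $K_1,\dots,K_n\in[0,1]$, and let $B$ be a uniformly random subset of $[n]$ of size $\nu$. The mean of the $K_i$ over $B$ exceeds their mean over $[n]$ by more than $\delta>0$ with probability at most $e^{-2\nu\delta^2}$.*

## 3 Main results

### 3.1 A necessary condition for approximation by a small 2-LP

We start with the local behaviour of (1). Call a point *$m$-regular* if the intersection of the hidden hyperplanes through it has codimension at most $m$. A point on no hidden hyperplane is $m$-regular for every $m$.

**Lemma 3.** *For every 2-LP with at most $L$ hidden nodes and every $m\ge1$, there is a set $J\subseteq(\mathbb R^d)^n$ with $|J|\le(L+1)^{2m}$ that has the following property. For each $m$-regular point $w^*$ there is a vector $\phi$ such that $f(w)\in\phi+J$ for all $w$ near $w^*$.*

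The vector $\phi$ may depend on $w^*$ in a very complicated way, but the possible jumps come from one short list. For $m=1$ this is essentially the observation behind Theorem 3 of [23].

Next we describe the instances that defeat a small network. A *pattern* $(T,\omega,G)$ is an instance $\omega$ on a finite set $T$, together with an action on $T$ of an elementary abelian group $G$ that leaves $\omega$ invariant.

A *blow-up* of the pattern is given by

- an integer $k\ge1$, the number of copies;
- disjoint sets $S_{j,a}\subseteq[n]$, for $j\in[k]$ and $a\in T$;
- masses $\lambda_i\ge0$ that sum to $1$ on each $S_{j,a}$ and vanish elsewhere.

Its instance $w_0$ is defined by
$$w_0(P,(i_1,\dots,i_r))=\omega(P,(a_1,\dots,a_r))\,\lambda_{i_1}\cdots\lambda_{i_r}\tag{2}$$
if $i_t\in S_{j,a_t}$ for a common $j$ and distinct $a_1,\dots,a_r$. All other weights are zero. An *$\eta$-perturbed blow-up* is an instance $w_0+\xi$ with $\xi\in(0,\eta)^N$.

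For example, the *cut pattern* has $T=G=\mathbb Z_2$ and weight $\frac12$ on both ordered pairs. Its blow-ups are disjoint unions of $k$ weighted complete bipartite graphs.

Given a blow-up and an output $y\in(\{0,1\}^d)^n$, define for $a\in T$ and $\beta\in\{0,1\}^d$
$$\pi_j(a,\beta)=\sum_{i\in S_{j,a}:\ y_i=\beta}\lambda_i,\qquad \bar\pi_j(a,\beta)=\frac1{|G|}\sum_{g\in G}\pi_j(ga,\beta).$$
The *asymmetry* of $y$ is
$$\Delta=\frac1k\sum_{j=1}^k\|\pi_j-\bar\pi_j\|^2,$$
where the norm is Euclidean. For the cut pattern, small asymmetry means that in most copies the two sides receive almost the same mixture of outputs.

**Theorem 1.** *For every pattern and every $d$ there is a constant $C$ such that the following holds. Let $0<\varepsilon\le1$, $\eta>0$, $L\ge1$ and*
$$n\ge C\,\varepsilon^{-(7d+16)}\ln(L+1).\tag{3}$$
*Then for every 2-LP with at most $L$ hidden nodes there is an $\eta$-perturbed blow-up, lying on no hidden hyperplane, at which the output has asymmetry at most $\varepsilon$.*

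The theorem involves the payoff functions only through their arities. To prove it, we distribute the variables at random over the copies and construct a continuous family of blow-ups. Along certain loops in this family the instance returns to itself, while the sets $S_{j,a}$ are permuted. An asymmetric output must therefore jump somewhere.

A single jump does not give the theorem, since an output weight can have the right sign by chance. We use Lemma 1 to find an instance near which the $k$ copies jump in mutually uncorrelated ways. One variable can follow only a few of these jumps. By Lemma 3 and the random distribution, it rarely follows that of its own copy.

To translate the theorem into values, let $\operatorname{sym}(\omega)$ be the largest expected value of $\omega$ when the variables of $T$ are drawn independently, and variables in the same orbit have the same distribution. The quotient $\operatorname{sym}(\omega)/\operatorname{opt}(\omega)$ is the symmetry gap of [20].

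**Corollary 1.** *For every problem, encoding and pattern with $|\omega|=1$ there is a constant $C$ such that the following holds. Let $0<\varepsilon\le1$, $\eta>0$ and $L\ge1$, and assume (3). Then every 2-LP with at most $L$ hidden nodes satisfies*
$$\operatorname{val}(w,y(w))<(\operatorname{sym}(\omega)+\varepsilon)|w|,\qquad \operatorname{opt}(w)>(\operatorname{opt}(\omega)-\varepsilon)|w|$$
*on a nonempty open set of $\eta$-perturbed blow-ups.*

### 3.2 A sufficient condition for approximation by a 2-LP

For the upper bounds we need a network whose outputs all switch at the same moment. The following standard construction of a decision list [15] provides one. It is a version, for several outputs, of the nested differences in Corollary 2 of [23].

**Lemma 4.** *Let $W_1,\dots,W_L$ be closed half-spaces and $y^1,\dots,y^{L+1}$ output vectors. There is a 2-LP with $L$ hidden nodes that outputs $y^t$ for the first $t$ with $w\in W_t$, and outputs $y^{L+1}$ if there is no such $t$.*

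For a fixed assignment $y$ and number $\tau$, the test $\operatorname{val}(w,y)\ge\tau|w|$ is linear in $w$. This gives the following bounds.

**Corollary 2.** *For every problem and encoding, $L_n(\rho)\le N$, and*
$$L_n(1-\varepsilon)\le|D|^n\lceil1/(\rho\varepsilon)\rceil\qquad(0<\varepsilon<1).$$
*For maximum cut, $L_n(\frac12)<2n$.*

### 3.3 Thresholds for specific problems

The necessary and the sufficient condition meet for two families of problems.

**(A)** There is a single payoff function, and it is symmetric in its arguments. The set $D$ and the arity are arbitrary.

**(B)** We have $D=\mathbb Z_p$ with $p$ prime, and the payoff functions are all shifts $P_b(y)=P(y+b)$, $b\in\mathbb Z_p^r$, of one predicate $P:\mathbb Z_p^r\to\{0,1\}$. Moreover, $P=1$ on an affine subspace on which no coordinate is constant.

**Theorem 2.** *Fix a problem of type (A) or (B), with blind ratio $\rho$, and an encoding. Then*

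1. *$L_n(\alpha)\le N$ for $\alpha\le\rho$;*
2. *$L_n(\alpha)=2^{\Theta(n)}$ for every fixed $\alpha$ with $\rho<\alpha<1$.*

*For fixed $\delta>0$, the bound $2^{\Omega(n)}$ remains valid if the ratio is required only for Lebesgue-almost all instances with $\operatorname{opt}(w)\ge(1-\delta)|w|$.*

The table lists some examples, with $q,r\ge2$. For clauses, the affine subspace consists of $(1,0,\dots,0)$ and $(0,1,\dots,1)$.

| Problem | Type | Threshold $\rho$ |
|---|---|---|
| Maximum cut | A | $1/2$ |
| Maximum $q$-cut | A | $1-1/q$ |
| Splitting sets of size $r$ | A | $1-2^{1-r}$ |
| Clauses with exactly $r$ literals | B | $1-2^{-r}$ |
| Equations $y_{i_1}+\dots+y_{i_r}=b \pmod p$ | B | $1/p$ |

For maximum cut with one output per vertex, Corollary 1 applied to the cut pattern gives a quantitative form. The ratio achieved with $L\ge1$ hidden nodes is at most
$$\frac12+O\!\left(\Big(\frac{\ln(L+1)}{n}\Big)^{1/23}\right).$$
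We have not tried to optimize the exponent.

Theorem 1 also applies when feasibility depends on the input. Let an instance of the independent set problem consist of real vertex weights $w_i\ge0$ and real numbers $c_{ii'}\ge0$, where $i$ and $i'$ are adjacent if $c_{ii'}\ge1$.

**Theorem 3.** *Consider a 2-LP with one output per vertex and at most $L$ hidden nodes, where $L\ge1$. Suppose that, on every instance with a bipartite graph, it returns an independent set of at least $\alpha$ times the maximum weight. Then $\alpha\le C(\ln(L+1)/n)^{1/46}$ for an absolute constant $C$.*

Hence a subexponential 2-LP achieves no positive constant ratio for this polynomially solvable problem. Finally, one additional layer removes the difficulty on our hard instances of maximum cut.

**Theorem 4.** *Restrict maximum cut to the $\frac12n^{-5}$-perturbed blow-ups of the cut pattern, with $n\ge2$ and one output per vertex. A 3-LP with $O(n^3)$ hidden nodes achieves ratio $1-2/n$ on these instances. For fixed $\alpha>\frac12$, a 2-LP that achieves ratio $\alpha$ on them has $2^{\Omega(n)}$ hidden nodes.*

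## 4 Concluding remarks

For problems of types (A) and (B) we have determined which constant ratios are within reach of a 2-LP of subexponential size. A short list of fixed solutions, combined by the nested construction of [23], is already asymptotically optimal. Since the lower bound holds for all choices of weights, no learning algorithm can improve on it. For these problems, this confirms in the worst case the poor performance anticipated in [23].

The lower bound has definite limits. It concerns hard limiting nodes and real inputs, and it makes no claim about unweighted instances or average performance. It assumes a fixed number of outputs per variable, which excludes permutation matrices.

Outside the two families, our two conditions need not meet. For maximum directed cut they place the threshold between $\frac14$ and $\frac12$. Its exact value is an open problem.

## Appendix

We prove the statements of Section 3 in the order in which they appear.

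### Proof of Lemma 3

Let $X$ be a nonempty intersection of at most $m$ hidden hyperplanes, where $X=\mathbb R^N$ is allowed. There are at most $(L+1)^m$ such sets. For each of them, put into $J$ all vectors
$$\sum_{h:\,X\subseteq H_h}u_h\,\theta(\ell_h(w)),\qquad w\in\mathbb R^N.$$

The functions $\ell_h$ in this sum depend only on the projection of $w$ along $X$, which ranges over a space of dimension at most $m$. In such a space, at most $L$ closed half-spaces have at most $\sum_{t\le m}\binom Lt\le(L+1)^m$ membership patterns. Indeed, after a slight enlargement of the half-spaces, each of these patterns occurs on an open cell of a hyperplane arrangement. Hence $|J|\le(L+1)^{2m}$.

Now let $w^*$ be $m$-regular, and let $X$ be the intersection of the hidden hyperplanes through $w^*$. At most $m$ of them suffice to define $X$, and $H_h$ contains $X$ if and only if it contains $w^*$. All other hidden nodes are constant near $w^*$. We take for $\phi$ the sum of their contributions and $u_0$. ∎

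### Proof of Theorem 1

Define
$$Q=2^d|T|,\qquad s=\lceil2Q(d+4)/\varepsilon\rceil,\qquad k=2^d(s+1)^ds^2,\qquad m=k^2Q^2,$$
and $\nu=\lfloor n/(k(m+1)|T|)\rfloor$. Let $J$ be the set given by Lemma 3 for this $m$. It depends only on the network.

**Step 1. Distributing the variables.** For $v=(v^0,\dots,v^m)\in J^{m+1}$ and $i\in[n]$, let $\mathcal A_i(v)$ be the family of all sets
$$\{t\in\{0,\dots,m\}:\ \theta(\varphi+v^t_i)=\beta\},\qquad \varphi\in\mathbb R^d,\ \beta\in\{0,1\}^d.$$
For $\sigma\in\mathbb R^{m+1}$ with $\|\sigma\|_1\le1$, put
$$K_i(v,\sigma)=\max_{A\in\mathcal A_i(v)}\Big|\sum_{t\in A}\sigma_t\Big|.$$
This number lies in $[0,1]$ and is $1$-Lipschitz in $\sigma$ for the norm $\|\cdot\|_1$.

We claim that there are disjoint blocks $B_{j,l,a}\subseteq[n]$ of size $\nu$, indexed by $j\in[k]$, $0\le l\le m$ and $a\in T$, such that every block $B$ satisfies
$$\frac1\nu\sum_{i\in B}K_i(v,\sigma)\le\frac1n\sum_{i=1}^nK_i(v,\sigma)+\frac3s\qquad\text{for all }v,\sigma.\tag{4}$$

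The unit ball of $\|\cdot\|_1$ has a $1/s$-net of at most $(2s+1)^{m+1}$ points. It suffices to obtain (4) on this net with $1/s$ in place of $3/s$. Choose the blocks uniformly at random. By Lemma 2, the probability of failure is at most
$$k(m+1)|T|\,\big((L+1)^{2m}(2s+1)\big)^{m+1}e^{-2\nu/s^2}.$$
This is less than $1$ if $\nu\ge C_0s^2m^2\ln(L+1)$, for a suitable absolute constant $C_0$. We have
$$ks^2m^3=O(k^7s^2)=O(\varepsilon^{-(7d+16)}),$$
with constants depending only on $d$ and $|T|$. So the required bound on $\nu$ follows from (3) for a suitable $C$. We fix blocks that satisfy (4).

**Step 2. A family of instances.** Let $\Gamma=G^k$, which is elementary abelian, and let $E=E_m\Gamma$. Consider a point $x=\bigoplus_l x_l\gamma_l$ of $E$, and write $\gamma_l=(g_{l1},\dots,g_{lk})$. It defines a blow-up by
$$S_{j,a}=\bigcup_{l:\,x_l>0}B_{j,\,l,\,g_{lj}^{-1}a},\qquad \lambda_i=x_l/\nu\quad\text{for } i\in B_{j,l,a}.$$
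Let $w_0(x)$ be its instance. By (2), $w_0$ is continuous on $E$ and polynomial on each simplex.

Replacing $x$ by $gx$, with $g=(g_1,\dots,g_k)\in\Gamma$, only renames $S_{j,a}$ as $S_{j,g_ja}$. Since $\omega$ is invariant, it follows that $w_0(gx)=w_0(x)$.

We choose $\xi\in(0,\eta)^N$ such that $w(x)=w_0(x)+\xi$ has two properties.

- (a) The point $w(x)$ is $m$-regular for every $x\in E$.
- (b) If $x$ is a vertex of an iterated barycentric subdivision of $E$, then $w(x)$ lies on no hidden hyperplane.

Almost every $\xi$ will do. The points that are not $m$-regular lie in finitely many affine subspaces $X$ of dimension at most $N-m-1$. Each set $X-w_0(E)$ is a finite union of polynomial images of polyhedra of dimension at most $N-1$, and is therefore null. This gives (a). Property (b) excludes only countably many hyperplanes.

Write $Y(x)=y(w(x))$ for the output of the network. Then $Y(gx)=Y(x)$.

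**Step 3. A point at which the copies are uncorrelated.** The group $G$ acts orthogonally on $\mathbb R^{T\times\{0,1\}^d}$ by $(gz)(a,\beta)=z(g^{-1}a,\beta)$. Let $V$ be the subspace of all $z$ with $\sum_{g\in G}gz=0$.

For $x\in E$ and an arbitrary output $y$, let $\pi_j(x,y)$ and $\Delta(x,y)$ refer to the blow-up defined by $x$. Put $z_j=\pi_j-\bar\pi_j$. This is the orthogonal projection of $\pi_j$ onto $V$. Its coordinates lie in $[-1,1]$, it is continuous in $x$, and
$$z_j(gx,y)=g_j\,z_j(x,y),\qquad \|z_j\|^2=\langle z_j,\pi_j\rangle.\tag{5}$$

Let $W=\bigoplus_{j<j'}V\otimes V$, where $g\in\Gamma$ acts on the summand $(j,j')$ as $g_j\otimes g_{j'}$. Then $\dim W\le m$. Since $g_j$ and $g_{j'}$ vary independently, averaging over $\Gamma$ annihilates $W$. Hence $0$ is the only fixed vector. By (5), the map
$$\Psi(x)=\big(z_j(x,Y(x))\otimes z_{j'}(x,Y(x))\big)_{j<j'}\in W$$
is equivariant. It need not be continuous.

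For each $\kappa\ge1$, restrict $\Psi$ to the vertices of the $\kappa$th barycentric subdivision, and extend it affinely over the simplices. The extension is continuous and equivariant, so by Lemma 1 it has a zero. Thus there are vertices $x^{\kappa,0},\dots,x^{\kappa,m}$ of one simplex and a probability vector $\mu^\kappa$ such that
$$\sum_{t=0}^m\mu^\kappa_t\,\Psi(x^{\kappa,t})=0.$$

The diameters of the simplices tend to zero, and $f$ takes finitely many values. Along a subsequence, therefore,

- all $x^{\kappa,t}$ converge to one point $x^*$;
- $\mu^\kappa$ converges to a probability vector $\mu$;
- for each $t$, the vector $f(w(x^{\kappa,t}))$ does not depend on $\kappa$.

By (a) and Lemma 3, this last vector equals $\phi+v^t$, with a common $\phi$ and $v=(v^0,\dots,v^m)\in J^{m+1}$. Put $y^t=\theta(\phi+v^t)$, so that $y^t=Y(x^{\kappa,t})$. Passing to the limit gives
$$\sum_{t=0}^m\mu_t\,z_j(x^*,y^t)\otimes z_{j'}(x^*,y^t)=0\qquad(j<j').\tag{6}$$

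**Step 4. One variable follows few copies.** Let $\zeta_1,\dots,\zeta_k:\{0,\dots,m\}\to[-1,1]$ be pairwise orthogonal for the inner product $\langle\zeta,\zeta'\rangle_\mu=\sum_t\mu_t\zeta(t)\zeta'(t)$. Write $\mu\zeta_j$ for the vector with coordinates $\mu_t\zeta_j(t)$, and note that $\|\mu\zeta_j\|_1\le1$. We show that every $i\in[n]$ satisfies
$$\frac1k\sum_{j=1}^kK_i(v,\mu\zeta_j)\le\frac{d+1}s.\tag{7}$$

Fix one of the $d$ output bits, say $b$. As $\varphi_b$ varies, the sets $\{t:\varphi_b+v^t_{i,b}\ge0\}$ form a chain. For each value of $\lfloor s\mu(A)\rfloor$ attained by a member $A$ of this chain, choose one such member. We choose at most $s+1$ sets. Because the sets are nested, every member differs from a chosen one by a set of measure less than $1/s$.

A member of $\mathcal A_i(v)$ is an intersection of $d$ sets, each a member of one of these chains or the complement of a member. Hence there is a family $\mathcal A'$ of at most $2^d(s+1)^d=k/s^2$ sets such that every member of $\mathcal A_i(v)$ differs from one of them by a set of measure at most $d/s$. It follows that
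$$K_i(v,\mu\zeta_j)\le\frac ds+M_j,\qquad M_j=\max_{A\in\mathcal A'}|\langle\zeta_j,1_A\rangle_\mu|.$$

The $\zeta_j$ are orthogonal and have norm at most $1$. By Bessel's inequality, $\sum_j\langle\zeta_j,1_A\rangle_\mu^2\le1$ for every $A$. Therefore $\sum_jM_j^2\le k/s^2$, and the Cauchy–Schwarz inequality gives $\frac1k\sum_jM_j\le1/s$. This proves (7).

**Step 5. Conclusion.** Fix $a$ and $\beta$, and put $\zeta_j(t)=z_j(x^*,y^t)(a,\beta)$. These $k$ functions are pairwise orthogonal by (6).

The set $\{t:y_i^t=\beta\}$ belongs to $\mathcal A_i(v)$, as we see by taking $\varphi=\phi_i$. Using the sets and masses of the blow-up at $x^*$, we obtain
$$
\begin{aligned}
\sum_t\mu_t\,\zeta_j(t)\,\pi_j(x^*,y^t)(a,\beta)
&=\sum_{i\in S_{j,a}}\lambda_i\sum_{t:\,y^t_i=\beta}\mu_t\zeta_j(t)\\
&\le\sum_{i\in S_{j,a}}\lambda_i\,K_i(v,\mu\zeta_j)\\
&\le\frac1n\sum_{i=1}^nK_i(v,\mu\zeta_j)+\frac3s .
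\end{aligned}
$$
The last inequality follows from (4), because the masses on $S_{j,a}$ form a convex combination of uniform distributions on blocks.

By (7), the average of the last expression over $j$ is at most $(d+4)/s$. We sum over the $Q$ pairs $(a,\beta)$ and use (5) to find
$$\sum_t\mu_t\,\Delta(x^*,y^t)\le\frac{Q(d+4)}s\le\frac\varepsilon2.$$
Hence $\Delta(x^*,y^t)\le\varepsilon/2$ for some $t$. By continuity, $\Delta(x^{\kappa,t},y^t)\le\varepsilon$ for large $\kappa$ in the subsequence.

The instance $w(x^{\kappa,t})$ is an $\eta$-perturbed blow-up, and the network outputs $y^t$ on it. By (b) it lies on no hidden hyperplane. ∎

### Proof of Corollary 1

Read the code words as values, and define the polynomial
$$F(\pi)=\sum_{(P,(a_1,\dots,a_r))}\omega(P,(a_1,\dots,a_r))\sum_{\beta_1,\dots,\beta_r}P(\beta_1,\dots,\beta_r)\prod_{t=1}^r\pi(a_t,\beta_t).$$
By (2), a blow-up satisfies $|w_0|=k$ and $\operatorname{val}(w_0,y)=\sum_jF(\pi_j)$. Giving all of $S_{j,a}$ the value that $a$ has in an optimal assignment for $\omega$ shows that $\operatorname{opt}(w_0)\ge k\operatorname{opt}(\omega)$.

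The polynomial $F$ is invariant under $G$. With $z_j=\pi_j-\bar\pi_j$, Taylor's formula gives
$$F(\pi_j)=\frac1{|G|}\sum_{g\in G}F(\bar\pi_j+gz_j)\le F(\bar\pi_j)+C_1\|z_j\|^2,$$
because the linear terms cancel. Here $C_1\ge1$ depends only on the problem, the encoding and the pattern. Moreover, $F(\bar\pi_j)\le\operatorname{sym}(\omega)$.

Apply Theorem 1 with $\varepsilon/(2C_1)$ in place of $\varepsilon$ and $\min(\eta,\varepsilon/(2N))$ in place of $\eta$. The resulting instance has $k\le|w|<k+\varepsilon/2$. Since $k\ge1$ and $\operatorname{opt}(\omega)\le1$, we get
$$\operatorname{val}(w,y(w))<k\Big(\operatorname{sym}(\omega)+\frac\varepsilon2\Big)+\frac\varepsilon2\le(\operatorname{sym}(\omega)+\varepsilon)|w|$$
and
$$\operatorname{opt}(w)\ge k\operatorname{opt}(\omega)>(\operatorname{opt}(\omega)-\varepsilon)|w|.$$
The output is constant near $w$, so both strict inequalities hold in a neighbourhood of $w$. ∎

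### Proof of Lemma 4

Let $\mathbf 1$ be the all-ones vector, and take
$$f(w)=\sum_{t=1}^L2^{-t}(2y^t-\mathbf 1)\,1_{W_t}(w)+2^{-L-1}(2y^{L+1}-\mathbf 1).$$
In each coordinate, the first nonzero term is larger in absolute value than the sum of all later terms. It therefore determines the sign. ∎

### Proof of Corollary 2

Each assignment has a vector of payoffs in $\mathbb R^N$. By the definition of $\rho$, some convex combination of these vectors has all coordinates at least $\rho$. By Carathéodory's theorem, $N+1$ assignments suffice to form it. For every instance $w$, one of them has value at least $\rho|w|\ge\rho\operatorname{opt}(w)$. We apply Lemma 4, testing the first $N$ assignments for value at least $\rho|w|$.

For maximum cut, label the vertices with distinct vectors $b_i\in\mathbb Z_2^e$, where $2^e<2n$. Each $c\in\mathbb Z_2^e$ gives a cut $y_i=c\cdot b_i$. Every edge belongs to exactly half of these cuts, so this list can be used instead.

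For the remaining bound, let $M=\lceil1/(\rho\varepsilon)\rceil$. Use the tests $\operatorname{val}(w,y)\ge(t/M)|w|$ for all assignments $y$ and all $t\in[M]$, in order of decreasing $t$. The output has value at least $\operatorname{opt}(w)-|w|/M$. This is at least $(1-\varepsilon)\operatorname{opt}(w)$, because $\operatorname{opt}(w)\ge\rho|w|$. ∎

### Proof of Theorem 2

The upper bounds follow from Corollary 2. For the lower bound, we construct patterns with $|\omega|=1$, $\operatorname{sym}(\omega)=\rho$ and $\operatorname{opt}(\omega)$ arbitrarily close to $1$.

*Type (A).* Take a prime $p>r$, and let $G=\mathbb Z_p$ act on $T=\mathbb Z_p$ by translation. Give weight $1/p$ to each tuple $(a,a+1,\dots,a+r-1)$. There is one orbit, so $\operatorname{sym}(\omega)=\rho$.

Choose values with $P(c_0,\dots,c_{r-1})=1$, and assign $c_{a\bmod r}$ to $a=0,\dots,p-1$. By symmetry of $P$, each tuple that does not wrap around has payoff $1$. Hence $\operatorname{opt}(\omega)\ge1-r/p$.

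*Type (B).* Write the affine subspace as $c+G$, where $G$ is a linear subspace of $\mathbb Z_p^r$. Let $G$ act on $T=[r]\times\mathbb Z_p$ by $g(t,e)=(t,e+g_t)$. Give equal weights, with sum $1$, to the constraints
$$\big(P_b,((1,e_1),\dots,(r,e_r))\big)\qquad\text{with }(e_1,\dots,e_r)+b\in c+G.$$
This instance is invariant. The assignment $(t,e)\mapsto e$ satisfies all its constraints, so $\operatorname{opt}(\omega)=1$.

No coordinate vanishes identically on $G$, so the orbits are the sets $\{t\}\times\mathbb Z_p$. In a random assignment that respects the orbits, the distribution of the arguments of a constraint therefore does not depend on $e_1,\dots,e_r$. Each shift $b$ carries the same total weight. Hence the expected value is $|P^{-1}(1)|/p^r$. This number equals $\rho$: the uniform distribution attains it, and averaging over $b$ shows that no distribution exceeds it for all shifts.

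Now fix $\alpha>\rho$ and $\delta>0$. Choose a pattern and $\varepsilon>0$ such that
$$\operatorname{opt}(\omega)-\varepsilon\ge1-\delta,\qquad \rho+\varepsilon\le\alpha(\operatorname{opt}(\omega)-\varepsilon).$$
If (3) holds, then by Corollary 1 the network fails to achieve ratio $\alpha$ on a nonempty open set of instances with $\operatorname{opt}(w)\ge(1-\delta)|w|$. Hence a successful network has $\ln(L+1)=\Omega(n)$. ∎

### Proof of Theorem 3

We use one unary and one binary type of constraint. Take $T=G=\mathbb Z_2$, with weight $1$ on both unary constraints and weight $\frac12$ on both ordered pairs. Let $\varepsilon=(C\ln(L+1)/n)^{1/23}$, with $C$ from Theorem 1 for $d=1$. We show that $\alpha\le\sqrt\varepsilon$, for which we may assume $\varepsilon\le1$.

Let $\tau>0$. Give the network the unary weights as vertex weights, and the numbers $c_{ii'}=(w_{ii'}+w_{i'i})/\tau^2$. The result is a 2-LP in $w$ with at most $L$ hidden nodes. Apply Theorem 1 with $\eta=\tau^2/2$.

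In the resulting graph, every edge joins $S_{j,0}$ to $S_{j,1}$ for some $j$. The graph is therefore bipartite and has an independent set of weight at least $k$.

Let $p_{j,a}$ be the mass that the network selects from $S_{j,a}$. Vertices of mass at least $\tau$ on opposite sides of one copy are adjacent, so $\min(p_{j,0},p_{j,1})\le n\tau$. Also,
$$\frac1k\sum_j(p_{j,0}-p_{j,1})^2=\Delta\le\varepsilon.$$
The selected weight is thus at most
$$\sum_j\big(|p_{j,0}-p_{j,1}|+2n\tau\big)+n\eta\le k\big(\sqrt\varepsilon+2n\tau+n\eta\big).$$
Letting $\tau$ tend to zero gives $\alpha\le\sqrt\varepsilon$. ∎

### Proof of Theorem 4

The cut pattern has $\operatorname{opt}(\omega)=1$ and $\operatorname{sym}(\omega)=\frac12$, so the lower bound follows from Corollary 1.

For the upper bound, merge the two orders of each pair, and put $w_{ii}=0$, $\eta=n^{-5}$ and $\tau=n^{-2}$. A pair on opposite sides of one copy has weight in $[\lambda_i\lambda_{i'},\lambda_i\lambda_{i'}+\eta)$. Every other pair has weight below $\eta$.

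Write $i\sim i'$ if $w_{ii'}\ge\eta$, and call $i$ *heavy* if $\sum_{i'}w_{ii'}\ge\tau+n\eta$. The first layer computes these $O(n^2)$ bits. A heavy vertex has mass at least $\tau$. Each side of each copy has a vertex of mass at least $1/n$, and that vertex is heavy.

The output for vertex $i$ is given by the first applicable rule of the following list, and is $0$ if no rule applies. For $h=1,\dots,n$ in turn:

- if $h$ is heavy and $i\sim h$, output $1$;
- for each $l\in[n]$: if $h$ is heavy, $i\sim l$ and $l\sim h$, output $0$.

Each condition is a conjunction of first-layer bits and takes one second-layer node. There are $O(n^3)$ conditions in all. The output layer evaluates the lists with the weights of Lemma 4.

Let $\lambda_i\ge\tau$, and let $h^*$ be the first heavy vertex in the copy of $i$. No rule with $h<h^*$ applies, since $\sim$ relates only vertices of the same copy. If $i$ is opposite to $h^*$, then $w_{ih^*}\ge\tau^2\ge\eta$ and the output is $1$. Otherwise the first rule for $h^*$ does not apply. A vertex $l$ of mass at least $1/n$ on the opposite side then gives output $0$.

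Thus all vertices of mass at least $\tau$ are placed according to their sides. The uncut weight is at most $n\tau+n^2\eta\le2/n$. Since $|w|\ge1$, the value of the cut is at least $(1-2/n)|w|\ge(1-2/n)\operatorname{opt}(w)$. ∎
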